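# PRIVATE TRAINING WITH NORMALIZED GRADIENTS: A CASE-FREE PROOF OF THE VARIANCE BOUND

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

AUTO-S makes training differentially private by normalizing every per-sample gradient and adding noise. The Fair Differential Privacy Gradient (FDPG) framework is motivated by a theorem stating that the gradient norm of AUTO-S is $\mathcal O(\tau+F_0/(\eta T))$, where $\tau^2$ bounds the gradient variance. The existing argument separates large from small gradients, typical from atypical samples, and two kinds of trajectories. We replace all three distinctions by a one-line inequality that holds for every sample. The theorem then follows by telescoping, with explicit constants and a wider range of step sizes. Changing that line also removes the regularization constant $\gamma$ from the error floor: the floor is at most $\tau$ for every $\gamma>0$, and the coefficient one is optimal.

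## 1 INTRODUCTION

Private gradient methods limit the influence of each sample before adding noise. DP-SGD does so by clipping (Abadi et al., 2016), while AUTO-S replaces a gradient $g$ by $g/(\|g\|+\gamma)$ (Bu et al., 2023). Both operations bias the update.

The FDPG paper (Anonymous, n.d.) uses gradient variance to explain why this bias harms some groups more than others. For clipping, it quotes a bound of Koloskova et al. (2023). Its own main convergence result, Theorem 2 there, bounds the gradient norm of AUTO-S by $\mathcal O(\tau+F_0/(\eta T))$. We call this the *FDPG bound*. The privacy accounting in that paper is independent of this bound and is not treated here.

The argument given for the FDPG bound first restricts to gradients of norm at least $6\tau$. It then conditions on whether the sampling error exceeds $3\tau$, estimates the random denominator, and applies Markov's inequality. Finally, it distinguishes trajectories that visit a small gradient from those that do not. This last step is incomplete, because the distinction is a random event and one small gradient does not control an average. Two questions arise:

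*Can the bound be proved without any case distinction? Does the persistent error depend on the variance alone, or also on $\gamma$?*

Our contributions are as follows:

- We prove the FDPG bound from one pointwise inequality and a telescoping sum (Theorem 1). The whole proof is Appendix A.1, and it relies on no cited result.
- We show that the error floor is at most $\tau$ for every $\gamma>0$ (Theorem 2). The original argument requires $\gamma\le 6\tau$.
- We give examples showing why the conditions of the bound are needed and that Theorem 2 is tight.

## 2 RELATED WORK

**Per-Sample Clipping and Normalization:** Koloskova et al. (2023) determine the bias of clipping under bounded variance, and the FDPG analysis adopts their setting. Bu et al. (2023) analyze AUTO-S under symmetric sampling noise, and Yang et al. (2022) do so under an almost sure bound on that noise. Neither hypothesis is available here. To our knowledge, the argument in the FDPG paper is the only earlier one for the statement we consider.

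**Normalized SGD:** The closest earlier idea is the standard inequality

$$\langle u,\,v/\|v\|\rangle\ge\|u\|-2\|v-u\|. \tag{1}$$

Versions of it underlie the analyses of Cutkosky & Mehta (2020), Jin et al. (2021) and Hübler et al. (2025). Yang et al. (2022) discuss it for private training but set it aside, since batching does not shrink a per-sample error. That is no obstacle when the target is $\mathcal O(\tau)$. Our Lemma 1 borrows the Cauchy–Schwarz step behind Eq. 1 and applies it directly to $v/(\|v\|+\gamma)$. Unbiasedness then makes the triangle inequality step unnecessary, which also removes the factor two. The telescoping is the usual one for nonconvex SGD (Ghadimi & Lan, 2013).

Lobanov & Koloskova (2026) and Liang & Luo (2026) use the same denominator, applied after mini-batch averaging and without privacy noise. Theorem 4.3 of the former gives $4F_0/(\eta T)+6\gamma$ under a strong growth condition, and their appendix allows additive variance. This is the nearest statement to our Theorem 1. Its floor grows with $\gamma$, unlike that of our Theorem 2. The latter uses a quadratic minorant, a classical device for moment problems (Scarf, 1958). Sanabria (2027) applies such moment bounds to scalar clipping.

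## 3 PRELIMINARY

Let $f=\frac1n\sum_{i=1}^n f_i$, with each $f_i:\mathbb R^d\to\mathbb R$ differentiable. Fix a starting point $\mathbf x_0$, and suppose $F_0=f(\mathbf x_0)-\inf f$ is finite. Norms are Euclidean. For $\gamma>0$ we write

$$\bar v=\frac{v}{\|v\|+\gamma},\qquad\text{so that }\|\bar v\|\le1.$$

We assume throughout that the following two properties hold, as the FDPG paper does.

**Definition 1 (Bounded Variance (Koloskova et al., 2023))** The gradient variance is bounded by $\tau^2$ if, for a uniform index $\xi$ and every $\mathbf x$,

$$\mathbb E\|\nabla f_\xi(\mathbf x)-\nabla f(\mathbf x)\|^2\le\tau^2.$$

**Definition 2 ($(L_0,L_1)$-Smoothness (Zhang et al., 2020; Yang et al., 2022))** Given $L_0>0$ and $L_1\ge0$, the function $f$ is $(L_0,L_1)$-smooth if, for every $\mathbf x,\mathbf y$,

$$\|\nabla f(\mathbf y)-\nabla f(\mathbf x)\|\le(L_0+L_1\|\nabla f(\mathbf x)\|)\,\|\mathbf y-\mathbf x\|.$$

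With $g_i=\nabla f_i(\mathbf x_t)$, an iteration of AUTO-S is

$$\mathbf x_{t+1}=\mathbf x_t-\eta\,\tilde g_t,\qquad \tilde g_t=\frac1b\sum_{i\in B_t}\bar g_i+\mathbf z_t. \tag{2}$$

The batch $B_t$ and the centered Gaussian noise $\mathbf z_t$ are independent of each other and of the past, and their laws do not depend on $t$. The batch is either a uniform subset of size $b\ge1$ or a Poisson sample of expected size $b\ge1$. In both cases,

$$\Pr(i\in B_t)=b/n,\qquad \mathbb E|B_t|^2\le b^2+b\le2b^2. \tag{3}$$

We set

$$M=2+\mathbb E\|\mathbf z_t\|^2,\qquad G_T=\frac1T\sum_{t=0}^{T-1}\mathbb E\|\nabla f(\mathbf x_t)\|.$$

## 4 THE VARIANCE BOUND FOR AUTO-S

### 4.1 THE STATEMENT TO BE PROVED

The FDPG bound asserts that $G_T=\mathcal O(\tau+F_0/(\eta T))$. The same estimate for the best iterate follows, since $\min_{1\le t\le T}\mathbb E\|\nabla f(\mathbf x_t)\|\le2G_{T+1}$. The conditions of the bound appear in the course of its original proof:

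$$\gamma\le6\tau,\qquad \eta\le\frac{4\gamma}{27M(L_0+\gamma L_1)}. \tag{4}$$

That proof writes $M=2+\sigma^2$, using $\sigma^2$ for $\mathbb E\|\mathbf z_t\|^2$. If the covariance is $\sigma^2\mathbb I$, as in that paper's description of the algorithm, the correct value is $M=2+d\sigma^2$. Our notation covers both conventions. Section 6 shows that the bound fails, for any absolute constant, if either condition in Eq. 4 or the factor $d$ is omitted.

### 4.2 THEORETICAL ANALYSIS WITHOUT CASES

A normalized sample is well aligned with the sample itself. Replacing the sample by the true gradient in this inner product costs at most the sampling error. Averaging gives the following lemma.

**Lemma 1** *If $\mathbb Ev=u$ and $\mathbb E\|v-u\|^2\le\tau^2$, then $\mathbb E\langle u,\bar v\rangle\ge\|u\|-\tau-\gamma$.*

The right side is affine in $\|u\|$, and we allow it to be negative. It can therefore be summed along any trajectory, whatever the sizes of the gradients.

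**Theorem 1 (Variance Bound)** *If $0<\eta\le\gamma/[M(L_0+\gamma L_1)]$, then for every $T\ge1$,*

$$G_T\le2\tau+3\gamma+\frac{2F_0}{\eta T}.$$

*In particular, Eq. 4 implies the FDPG bound in the form $G_T\le20\tau+2F_0/(\eta T)$.*

Lemma 1 and Theorem 1 are proved in Appendix A.1.

**Remark 1** *The step size may be $27/4$ times as large as in Eq. 4. The variance enters the proof only through $\mathbb E\|\nabla f_\xi-\nabla f\|\le\tau$, so a first-moment bound suffices.*

## 5 REMOVING THE REGULARIZER FROM THE ERROR FLOOR

The FDPG paper interprets its bound as a persistent error governed by the variance. When $\gamma$ is much larger than $\tau$, neither its argument nor Theorem 1 supports that interpretation. A different affine bound does.

**Lemma 2** *Under the hypotheses of Lemma 1, with $\tau>0$ and $\kappa=1+\gamma/\tau$, we have $\mathbb E\langle u,\bar v\rangle\ge(\|u\|-\tau)/\kappa$.*

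Thus the expected update is a descent direction whenever $\|\nabla f\|>\tau$, for any $\gamma$.

**Theorem 2 (Arbitrary Regularization)** *For all $\tau,\gamma,\eta>0$ and $T\ge1$,*

$$G_T\le\tau+\kappa\left(\frac{F_0}{\eta T}+\frac{\eta M}{2}(L_0+L_1G_T)\right). \tag{5}$$

*In particular, if $\eta\le\tau/[\kappa M(L_0+\tau L_1)]$, then $G_T\le3\tau+2\kappa F_0/(\eta T)$.*

Lemma 2 and Theorem 2 are proved in Appendix A.2.

**Remark 2** *Let $\eta\to0$ and $\eta T\to\infty$ with the other parameters fixed. Eq. 5 gives $\limsup G_T\le\tau$. So $\gamma$ affects the guaranteed speed of convergence but not the guaranteed floor.*

## 6 TIGHTNESS

We now test the bounds on explicit examples, which are verified in Appendix A.3.

**Proposition 1 (Need for the Conditions)** *Let $\mathbf z_t\sim\mathcal N(0,\sigma^2\mathbb I)$. For every $d$ and $\tau>0$ there is a $(1,0)$-smooth problem with variance $\tau^2$ and $F_0=0$ such that, for all $\gamma,\eta>0$ and $t\ge1$,*

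$$\mathbb E\|\nabla f(\mathbf x_t)\|\ge\eta\sigma\sqrt{2d/\pi}.$$

**Remark 3** *On this problem the FDPG bound reads $\mathcal O(\tau)$. Start from $d=\sigma=\gamma=\tau=1$ and $\eta=4/81$, which satisfy Eq. 4. Letting $\eta\to\infty$ shows that a step-size condition is needed. Letting $\tau\to0$ shows that the step size of Eq. 4 requires $\gamma=\mathcal O(\tau)$. Letting $d\to\infty$ shows that $M$ must account for the dimension.*

**Proposition 2 (Optimality of the Floor)** *For every $c<1$ there are $\gamma\in(0,1]$ and a $(1,0)$-smooth problem with variance $\tau^2>0$ on which full-batch AUTO-S with $\mathbf z_t=0$ has $G_T\ge c\tau$ for all $\eta$ and $T$.*

The second example adapts the two-point constructions used for normalization and clipping by Cutkosky & Mehta (2020) and Koloskova et al. (2023).

## 7 CONCLUSION

We proved the FDPG bound for AUTO-S from a single inequality that holds for every sample. Its expectation is affine in the gradient norm, so the proof needs no thresholds, tail estimates or distinctions between trajectories. A second affine inequality shows that the error floor is at most $\tau$ for every regularization constant. No smaller multiple of $\tau$ holds uniformly.

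## A THEORETICAL RESULTS

### A.1 PROOF OF LEMMA 1 AND THEOREM 1

**Alignment.** We have $\|\bar v\|\le1$ and $\langle v,\bar v\rangle=\|v\|^2/(\|v\|+\gamma)\ge\|v\|-\gamma$. Hence

$$\langle u,\bar v\rangle=\langle v,\bar v\rangle-\langle v-u,\bar v\rangle\ \ge\ \|v\|-\gamma-\|v-u\|. \tag{6}$$

Since $\mathbb E\|v\|\ge\|u\|$ and $\mathbb E\|v-u\|\le\tau$, taking expectations proves Lemma 1.

**One step.** Let $u_t=\nabla f(\mathbf x_t)$, and let $\mathbb E_t$ denote expectation given $\mathbf x_t$. By Definition 2,

$$f(\mathbf x_{t+1})-f(\mathbf x_t)=-\eta\int_0^1\langle\nabla f(\mathbf x_t-s\eta\tilde g_t),\tilde g_t\rangle\,ds\le-\eta\langle u_t,\tilde g_t\rangle+\frac{\eta^2}{2}(L_0+L_1\|u_t\|)\|\tilde g_t\|^2.$$

The noise is centered and independent, so Eq. 3 gives

$$\mathbb E_t\tilde g_t=\frac1n\sum_{i=1}^n\bar g_i,\qquad \mathbb E_t\|\tilde g_t\|^2\le\frac{\mathbb E|B_t|^2}{b^2}+\mathbb E\|\mathbf z_t\|^2\le M.$$

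Applying Lemma 1 to $v=\nabla f_\xi(\mathbf x_t)$, we obtain

$$\mathbb E_tf(\mathbf x_{t+1})-f(\mathbf x_t)\le-\eta\,(\|u_t\|-\tau-\gamma)+\frac{\eta^2M}{2}(L_0+L_1\|u_t\|). \tag{7}$$

**Summation.** All terms are integrable, because the iterates have finite second moments and Definition 2 makes $\nabla f$ grow at most linearly. Take expectations in Eq. 7, sum over $0\le t<T$, and divide by $\eta T$:

$$G_T\le\tau+\gamma+\frac{F_0}{\eta T}+\frac{\eta M}{2}(L_0+L_1G_T).$$

The step-size condition gives $\eta ML_0\le\gamma$ and $\eta ML_1\le1$, so the last term is at most $(\gamma+G_T)/2$. Rearranging yields $G_T\le2\tau+3\gamma+2F_0/(\eta T)$. Under Eq. 4, the step-size condition holds and $3\gamma\le18\tau$. ∎

### A.2 PROOF OF LEMMA 2 AND THEOREM 2

Put $r=\|v\|$, $e=\|v-u\|$ and $m=\tau r-(\tau^2+e^2)/2$. Then

$$\tau(r-e)-m=\tfrac12(\tau-e)^2\ge0,\qquad r(r-e)-m=\tfrac12(r-e)^2+\tfrac12(r-\tau)^2\ge0.$$

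Multiply the first inequality by $r$ and the second by $\gamma$, and add. Since $\langle u,v\rangle=r^2-\langle v-u,v\rangle\ge r(r-e)$, this gives

$$(r+\gamma)\,m\le(\tau+\gamma)\,r(r-e)\le(\tau+\gamma)\langle u,v\rangle.$$

Thus $\langle u,\bar v\rangle\ge m/(\tau+\gamma)$. Lemma 2 follows from $\mathbb Em\ge\tau\|u\|-\tau^2$.

Using Lemma 2 in place of Lemma 1 replaces $\|u_t\|-\tau-\gamma$ by $(\|u_t\|-\tau)/\kappa$ in Eq. 7, whose derivation did not restrict $\eta$. The same summation gives Eq. 5. Under the stated step-size condition, $\kappa\eta ML_0\le\tau$ and $\kappa\eta ML_1\le1$. Hence

$$G_T\le\tau+\frac{\kappa F_0}{\eta T}+\frac{\tau+G_T}{2},$$

which rearranges to the second claim. ∎

### A.3 PROOF OF PROPOSITIONS 1 AND 2

**Proposition 1.** Take $\mathbf x_0=0$ and the two losses $\frac12\|\mathbf x\|^2\pm\tau x^{(1)}$, where $x^{(1)}$ is the first coordinate. Then $\nabla f(\mathbf x)=\mathbf x$, the variance is $\tau^2$, and $F_0=0$. For $t\ge1$, write $\mathbf x_t=\mathbf w-\eta\mathbf z$, where $\mathbf z=\mathbf z_{t-1}$ is symmetric and independent of $\mathbf w$. Then

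$$\mathbb E\|\mathbf x_t\|=\tfrac12\mathbb E\big(\|\mathbf w-\eta\mathbf z\|+\|\mathbf w+\eta\mathbf z\|\big)\ge\eta\,\mathbb E\|\mathbf z\|\ge\frac{\eta\,\mathbb E\|\mathbf z\|_1}{\sqrt d}=\eta\sigma\sqrt{2d/\pi}.\qquad∎$$

**Proposition 2.** For an integer $k\ge1$, let

$$\gamma=\frac1{k^2},\qquad a=\frac{k\gamma}{1+(k+1)\gamma}<\frac1k.$$

On $\mathbb R$, take $k$ copies of the loss $x^2/2+x$ and $k+1$ copies of $x^2/2-ax$. The choice of $a$ gives $k/(1+\gamma)=(k+1)a/(a+\gamma)$. So the normalized gradients sum to zero at $x_0=0$, and the iterates never move. Taking $\tau^2$ to be the exact variance, which does not depend on $x$, we have

$$G_T=\frac{|k-(k+1)a|}{2k+1},\qquad \tau=\frac{(1+a)\sqrt{k(k+1)}}{2k+1}.$$

Both quantities tend to $1/2$ as $k\to\infty$, so $G_T\ge c\tau$ for large $k$. ∎
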